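# Sharp Ranking Thresholds for Gini Correlation Screening

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how large a signal gap Gini correlation screening (GCS) needs in order to rank $p$ predictors correctly from $n$ observations. The response has an arbitrary non-degenerate law $G$ with a finite moment of order greater than two. No condition is placed on the tails of the predictors or on their dependence. For all $n$ and $p$, the worst-case expected uniform error of the sample Gini covariances is $\omega_G(\log p/n)+O(n^{-1/2})$, where $\omega_G$ is the value of a relative entropy problem for a single observation. A companion function $\nu_G$ governs ranking. Suppose that $\log p=o(n)$ and that the number of active predictors is bounded and at most $p/2$. Then GCS ranks consistently, uniformly over all distributions with gap $\delta_n$, if and only if $\sqrt n\{\delta_n-\nu_G(\log p/n)\}\to\infty$. When this condition fails, no procedure recovers the active set uniformly.

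**Keywords** ultrahigh dimension; Gini covariance; feature ranking; minimax threshold; relative entropy

**2000 MR Subject Classification** 62G20; 62C20; 60F10

## 1 Introduction

When predictors far outnumber observations, an analysis usually begins by ordering them according to a marginal utility and discarding those at the bottom. Fan and Lv [8] justified this step for the Pearson correlation, and Li et al. [13] gave a robust version based on Kendall's tau. Zhu et al. [22] studied consistency in ranking, which requires every active predictor to be placed above every inactive one.

Zhang, Liu, Zhang and Wang [21] proposed Gini correlation screening (GCS). Its utility $u_j$ is the covariance between the response and the rank of the $j$th predictor, and is estimated by a U-statistic $\widetilde u_j$. Their main result, Theorem 2.2 of [21], assumes exponential moments. It bounds the probability of $\max_j|\widetilde u_j-u_j|>\eta$ by an expression of the form $2pe^{-cn}$, where $c$ depends on $\eta$ in an unspecified way. Ranking consistency follows for a fixed gap between the active and inactive utilities when $\log p=o(n)$. The theorem does not say how small the gap may be, or whether another procedure could work with a smaller one.

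In this paper we answer both questions for every response law $G$ having a moment of order greater than two, with no assumption on the predictors.

- We find the worst-case expected uniform error of GCS up to an additive term $O(n^{-1/2})$, uniformly in $p$ (Theorem 2.2).
- We give finite-sample upper and lower bounds for the required gap. The lower bounds apply to all procedures (Theorem 2.3).
- For $\log p=o(n)$ and a bounded number $s\le p/2$ of active predictors, the bounds combine into a necessary and sufficient condition, which GCS attains (Theorem 2.4).

For $\log p\le n$ the threshold is of order $\sqrt{\log p/n}$. An additive error $O(n^{-1/2})$ is therefore finer than a rate, and finer than a sharp leading constant. If $s$ grows, a second term of order $\sqrt{\log s/n}$ appears. We determine its order for $\log p=o(n)$, but not its constant.

Later work on related utilities, such as Sang and Dang [16] and Cheng, Li and Ke [6], gives sufficient conditions for ranking consistency. Exact recovery thresholds are known in sequence models; see Butucea et al. [4] and Gao and Stoev [11]. The second-order conditions of [4] for Gaussian means are the closest analogue of Theorem 2.4 that we know. For maxima of U-statistics, Chen [5] proved Gaussian approximations, and Wu et al. [20] proved moderate deviation theorems under finite moments. The latter assume non-degeneracy and correlations bounded away from one, and reach the level $\sqrt{\log p}$ at best for $\log p=o(n^{1/3})$.

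When the inactive predictors are independent of the response, our problem resembles mismatched decoding of a random code. The threshold then corresponds to the LM rate, whose second-order theory is in Scarlett et al. [17], and to the information-constrained transport value studied by Liu [14]. The main difficulty here is that each of exponentially many predictors may depend on the same response in a different way. Lemma 5.3 deals with this.

Section 2 defines the thresholds and states the results. Section 3 gives a data-driven cutoff, Section 4 contains two examples, and Section 5 contains the proofs.

## 2 Gini Screening and Its Thresholds

### 2.1 The Gini Covariance

For $z=(x,y)$ and $z'=(x',y')$, let $h(z,z')=\frac14(y-y')\,\mathrm{sgn}(x-x')$. We write $Pf=\int f\,dP$. For a law $P$ on $\mathbb R^2$ with $P|y|<\infty$, put

$$u(P)=\iint h\,dP\,dP=P(y\,\xi_P),\qquad \xi_P(x)=\frac12\int \mathrm{sgn}(x-x')\,P(dz'). \tag{2.1}$$

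If $X$ has a continuous distribution function $F$, then $u(P)=\mathrm{cov}(Y,F(X))$. Definition (2.1) also allows ties.

We observe $n\ge2$ independent copies of $(X_1,\dots,X_p,Y)$. A joint law of this vector under which $Y$ has law $G$ is called a *design*. Let $P_j$ be the law of $(X_j,Y)$, and put

$$u_j=u(P_j),\qquad \widetilde u_j=\binom n2^{-1}\sum_{i<k}h\big((X_{ij},Y_i),(X_{kj},Y_k)\big).$$

GCS [21] orders the predictors by $|\widetilde u_j|$. We use it without modification.

### 2.2 Three Threshold Functions

Let $\mathcal P_G$ be the set of laws on $\mathbb R^2$ with second marginal $G$, and let $D(Q\|P)$ denote relative entropy. Call $(P,Q)$ a *$b$-pair* if $P,Q\in\mathcal P_G$ and $D(Q\|P)\le b$. Define

$$\begin{aligned}
\omega_G(b)&=\sup\{|u(Q)-u(P)|:(P,Q)\text{ is a }b\text{-pair}\},\\
\nu_G(b)&=\sup\{|u(Q)|-|u(P)|:(P,Q)\text{ is a }b\text{-pair}\},\\
\tau_G(b)&=\sup\{|u(Q)|:(P,Q)\text{ is a }b\text{-pair and }P\text{ is a product law}\}.
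\end{aligned}$$

Note that $u(P)=0$ for a product law.

**Lemma 2.1.** *Let $m=E|Y-EY|\in(0,\infty)$ and $\sigma^2=\mathrm{var}(Y)\le\infty$. For $b>0$,*

$$\frac m4\sqrt{\min(b,1)}\le\tau_G(b)\le\nu_G(b)\le\omega_G(b)\le\sigma\sqrt{b/2}.$$

*If $\sigma<\infty$, then $\tau_G(b)\sim\sigma\sqrt{b/6}$ as $b\to0$.*

### 2.3 Theoretical Properties

Let $\mathcal A$ be the set of active indices and $\mathcal I$ its complement. We use the following conditions.

**C1.** $EY=0$, $E|Y|=1$, and $E|Y|^q\le M$ for some $q\in(2,5]$.

**C2.** $|\mathcal A|=s$ with $1\le s\le p/2$, and $\min_{j\in\mathcal A}|u_j|-\max_{j\in\mathcal I}|u_j|\ge\delta>0$.

**C3.** For each $j\in\mathcal I$, $X_j$ is independent of $Y$.

The utilities and the threshold functions are location invariant and scale equivariant in $Y$. Thus C1 covers, after normalization, every non-degenerate response with a moment of order greater than two. Condition C3 is optional. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $q$ and $M$. We write

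$$b_n=\frac{\log p}{n},\qquad Z=\max_{1\le j\le p}|\widetilde u_j-u_j|.$$

Our first result sharpens the uniform bound in Theorem 2.2 of [21].

**Theorem 2.2.** *Assume C1. For all $n\ge2$ and $p\ge1$,*

$$\Big|\sup_{\text{designs}}EZ-\omega_G(b_n)\Big|\le\frac C{\sqrt n}. \tag{2.2}$$

*Moreover, for every design and every $x>0$,*

$$\mathbb P\Big(Z\ge\omega_G(b_n)+\frac{C+x}{\sqrt n}\Big)\le\frac{2\sigma^2}{x^2}. \tag{2.3}$$

*Over designs in which each predictor is independent of $Y$, both statements hold with $\tau_G$ in place of $\omega_G$.*

For ranking we treat two cases together.

- In the *general case*, $\mathcal D(\delta)$ is the class of designs satisfying C2, and $f=\nu_G$.
- In the *independent case*, $\mathcal D(\delta)$ is the class of designs satisfying C2 and C3, and $f=\tau_G$.

No regression model is imposed on these classes. Define

$$R_{\rm GCS}(\delta)=\sup_{\mathcal D(\delta)}\mathbb P\Big(\max_{j\in\mathcal I}|\widetilde u_j|\ge\min_{j\in\mathcal A}|\widetilde u_j|\Big),\qquad
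R_*(\delta)=\inf_{\widehat{\mathcal A}}\sup_{\mathcal D(\delta)}\mathbb P(\widehat{\mathcal A}\ne\mathcal A).$$

The infimum is over all estimators, which may use $G$, $s$ and $\delta$. Keeping the top $s$ predictors shows that $R_*\le R_{\rm GCS}$.

**Theorem 2.3.** *Assume C1. In both cases the following hold for all $n\ge2$ and $1\le s\le p/2$.*

*(i) If $x>0$ and $\delta\ge f(b_n)+\omega_G(\log s/n)+(C+x)/\sqrt n$, then $R_{\rm GCS}(\delta)\le16\sigma^2/x^2$.*

*(ii) If $0<\delta\le f(b_n)-C/\sqrt n$, then $R_*(\delta)\ge c$.*

*(iii) If $b_n\le c$, $0\le x\le c\sqrt n$ and $0<\delta\le f(b_n)+(c\sqrt{\log s}+x)/\sqrt n$, then $R_*(\delta)\ge ce^{-Cx^2}$.*

By Lemma 2.1, the second term in (i) is at most $\sigma\sqrt{\log s/(2n)}$. Part (iii) shows that a term of this order is needed.

**Theorem 2.4.** *Fix $G$ satisfying C1. Let $\log p=o(n)$, let $1\le s\le p/2$ stay bounded, and let $\delta_n>0$. In both cases,*

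$$R_*(\delta_n)\to0\iff R_{\rm GCS}(\delta_n)\to0\iff\sqrt n\,\{\delta_n-f(\log p/n)\}\to+\infty.$$

All these lower bounds remain valid when the predictors are required to have continuous distributions. The fixed-gap conclusion of [21] needs only a first moment, as the next result shows.

**Corollary 2.5.** *Fix a non-degenerate $G$ with $E|Y|<\infty$. Then $\sup_{\text{designs}}EZ\to0$ if and only if $\log p=o(n)$. In that case $R_{\rm GCS}(\delta)\to0$ for each fixed $\delta>0$. If also $Ee^{t|Y|}<\infty$ for some $t>0$, then for each $\eta>0$ there is $a=a(G,\eta)>0$ such that $\sup_{\text{designs}}\mathbb P(Z>\eta)\le e^{-an}$ for all large $n$.*

## 3 Choice of the Cutoff

Under C3, selection requires knowledge of neither $G$ nor $s$. Let $\widehat G$ be the empirical law of the responses. Take any sequence $x_n\to\infty$, and set

$$\widetilde{\mathcal A}=\{j:|\widetilde u_j|>\tau_{\widehat G}(b_n)+x_n/\sqrt n\}.$$

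**Corollary 3.1.** *Assume C1–C3 with $\delta\ge\tau_G(b_n)+\omega_G(\log s/n)+2x_n/\sqrt n$. Then $\mathbb P(\widetilde{\mathcal A}=\mathcal A)\to1$, uniformly over such designs.*

## 4 Examples

**Example 1.** Let $Y$ be Bernoulli with success probability $\pi\le1/2$. Draw $X^{(0)}$ and $X^{(1)}$ independently from the two conditional laws of $P$. Then

$$u(P)=\pi(1-\pi)(a-\tfrac12),\qquad a=\mathbb P(X^{(1)}>X^{(0)})+\tfrac12\mathbb P(X^{(1)}=X^{(0)}).$$

Let $a'$ be the corresponding number for $Q$. For a $b$-pair, the two conditional divergences sum to at most $b/\pi$. Data processing gives $\mathrm{kl}(a',a)\le b/\pi$, where kl is the binary divergence. Every such $(a,a')$ is attained by taking $X=0$ when $Y=0$ and $X\in\{-1,1\}$ when $Y=1$. Hence

$$\nu_G(b)=\pi(1-\pi)\max\big\{|a'-\tfrac12|-|a-\tfrac12|:\mathrm{kl}(a',a)\le b/\pi\big\},$$

and $\omega_G(b)$ is given by the same formula with objective $|a'-a|$.

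Pinsker's inequality and the choice $a=1/2$ give $\nu_G(b)\sim\sigma\sqrt{(1-\pi)b/2}$ as $b\to0$. So dropping C3 raises the threshold by the asymptotic factor $\sqrt{3(1-\pi)}$.

This leading term cannot replace $\nu_G$ in Theorem 2.4. Since $\mathrm{kl}(a',a)\ge2(a'-a)^2+\frac49(a'-a)^4$ (see [9]), it exceeds $\nu_G(b)$ by at least a multiple of $b^{3/2}$ for small $b$. At $b=b_n$, the excess is much larger than $n^{-1/2}$ once $\log p\gg n^{2/3}$.

**Example 2.** Let $Y$ satisfy C1, and let $X_j$ be uniform and independent of $Y$. With $R_i$ the rank of $X_{ij}$,

$$\widetilde u_j=\frac{\sum_iY_i(2R_i-n-1)}{2n(n-1)}.$$

If $R_1=n$, $Y_1>2(\eta+1)n$ and $\sum_{i>1}|Y_i|\le2n$, then $\widetilde u_j>\eta$. Therefore

$$\mathbb P(Z>\eta)\ge\frac1{2n}\,\mathbb P\{Y>2(\eta+1)n\}.$$

For a Student response the right side decays only polynomially, so (2.3) cannot have an exponential tail under C1. This also shows that the exponential moment condition of [21], printed there for the predictors, must be imposed on the response.

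## 5 Proof of Theorems

We use the chain rule, convexity and data processing for $D$, together with

$$Qg\le D(Q\|P)+\log Pe^g,\qquad \|Q-P\|_1^2\le2D(Q\|P),\qquad \int(\sqrt{dQ}-\sqrt{dP})^2\le D(Q\|P).$$

We call the first of these the entropy inequality. For the Efron–Stein and bounded differences inequalities, see [2].

**Proof of Lemma 2.1.** We may assume $EY=0$. The two middle inequalities are immediate.

For the first inequality, let $X$ be an independent fair sign under $P$. Put $dQ/dP=1+\theta x\,\mathrm{sgn}(y)$ with $\theta^2=\min(b,1)$. Then $D(Q\|P)\le\theta^2$ and $u(Q)=\mathrm{cov}_Q(X,Y)/4=\theta m/4$.

For the last inequality, take a $b$-pair and let $d(y)$ be the divergence between its conditional laws given $y$. Then $Ed(Y)\le b$. Let $Y'$ be an independent copy of $Y$. Pinsker's inequality given $(Y,Y')$, followed by the Cauchy–Schwarz inequality, yields

$$|u(Q)-u(P)|\le\tfrac14E\Big[|Y-Y'|\sqrt{2d(Y)+2d(Y')}\Big]\le\sigma\sqrt{b/2}.$$

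Now let $P$ be a product law, and let $Q_X$ be the first marginal of $Q$. Then $D(Q\|Q_X\otimes G)\le b$. Under $Q_X$, the variable $\xi_Q$ is a conditional expectation of a uniform variable on $[-\frac12,\frac12]$, so $\log Q_Xe^{\theta\xi_Q}\le\theta^2/24$. The entropy inequality, applied given $y$, shows that $\theta u(Q)\le b+\theta^2\sigma^2/24$ for all real $\theta$. Thus $\tau_G(b)\le\sigma\sqrt{b/6}$.

Conversely, let $X$ be uniform on $[-\frac12,\frac12]$ and independent of $Y$ under $P$. Put $dQ/dP=1+\theta xg(y)$, with $g$ bounded and $Gg=0$. Then $u(Q)=\theta G(yg)/12$, and $D(Q\|P)\sim\theta^2Gg^2/24$ as $\theta\to0$. Letting $g$ approach $y$ in $L^2(G)$ completes the proof. □

From now on C1 is in force. Put $w=1+|y|$. For signed measures, put $|\mu|_w=\int w\,d|\mu|$ and $B(\mu,\mu')=\iint h\,d\mu\,d\mu'$. Then $|B(\mu,\mu')|\le|\mu|_w|\mu'|_w/4$, and $u(Q)-u(P)=B(Q-P,Q+P)$. For a $b$-pair, Pinsker's inequality given $y$ and the Cauchy–Schwarz inequality give

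$$|u(Q)-u(P)|\le|Q-P|_w\le\min(4,C\sqrt b). \tag{5.1}$$

**Lemma 5.1.** *Let $f_G$ be any of $\omega_G,\nu_G,\tau_G$.*

*(a) For $0\le b<b'$,*

$$0\le f_G(b')-f_G(b)\le(1-b/b')\min(4,C\sqrt{b'})\le2C(\sqrt{b'}-\sqrt b).$$

*(b) For any two integrable laws, $|f_G(b)-f_{G'}(b)|\le W_1(G,G')$, where $W_1$ is the Wasserstein distance.*

*(c) For a $b$-pair and $a\in\mathbb R$, $|u(Q)+a|-|u(P)+a|\le(1+4|a|)\nu_G(b)$.*

**Proof.** (a) If $(P,Q)$ is a $b'$-pair, then $(P,P+(b/b')(Q-P))$ is a $b$-pair. Apply (5.1).

(b) Pass the $y$ coordinate of both laws through the kernel of an optimal coupling of $G$ and $G'$. The divergence does not increase, and a product law remains a product law. By (2.1), each value of $u$ moves by at most $W_1(G,G')/2$.

(c) By reflecting $x$, assume $a\ge0$. By an increasing transformation, assume $|x|<1$ under $P$ and $Q$. Let $R\in\mathcal P_G$ put $X=2$ if $Y>0$ and $X=-2$ otherwise. Then $B(P,R)=B(Q,R)=u(R)=1/4$. With $\theta=(1+4a)^{-1/2}$,

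$$u(\theta P+(1-\theta)R)=\theta^2u(P)+\frac{1-\theta^2}4=\frac{u(P)+a}{1+4a}.$$

The same holds for $Q$, and the two mixtures form a $b$-pair. □

In the next two lemmas, $G$ has finite support $y_1<\dots<y_N$ with masses $\pi_i$. We construct a birth and death chain from a weighted form of the Stein kernel [18]. Put

$$\gamma=\frac{q-2}3,\qquad \phi(y)=y|y|^\gamma-E(Y|Y|^\gamma),\qquad \rho(t)=E[\phi(Y)I(Y>t)].$$

For $1\le i<N$, let $k_i=\rho(y_i)/(y_{i+1}-y_i)>0$. The chain jumps from $y_i$ to $y_{i+1}$ at rate $k_i/\pi_i$, and back at rate $k_i/\pi_{i+1}$. It is reversible with respect to $G$. Denote its generator by $\mathcal L$, its semigroup by $T_r$, and the identity function by $\iota$. Since $\rho(y_i)-\rho(y_i-)=-\pi_i\phi(y_i)$, we have $\mathcal L\iota=-\phi$.

For a signed measure $\mu$ of total mass zero on the support of $G$, let $F_i(\mu)=\mu(\{y_1,\dots,y_i\})$. Define

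$$\mathcal E(g)=\sum_{i<N}k_i\{g(y_{i+1})-g(y_i)\}^2,\qquad \|\mu\|_-^2=\sum_{i<N}\frac{F_i(\mu)^2}{k_i}.$$

Summation by parts gives $\|\mu\|_-=\sup\{\mu g:\mathcal E(g)\le1\}$. The semigroup contracts its Dirichlet form $\mathcal E$, so $\|\mu T_r\|_-\le\|\mu\|_-$. For a measure on $\mathbb R^2$, the norm $\|\cdot\|_-$ refers to its second marginal.

**Lemma 5.2.** *Each of $G\phi^2$, $\mathcal E(\iota)$, $\mathcal E(\phi)$ and $E\|\delta_Y-G\|_-^2$ is at most $C$, where $\delta_Y$ is the point mass at $Y$.*

**Proof.** First, $G\phi^2\le E|Y|^{2+2\gamma}$. For continuously differentiable $g$ we have $\mathcal E(g)\le\int\rho\,(g')^2$ and $\int\rho\,g'=\mathrm{cov}(\phi(Y),g(Y))$. Hence $\mathcal E(\iota)\le E|Y|^{2+\gamma}$ and $\mathcal E(\phi)\le CE|Y|^{2+3\gamma}$.

For $t\in[y_1,y_N)$, write $v(t)=\mathbb P(Y\le t)\mathbb P(Y>t)$. Condition C1 gives $EY_+=EY_-=1/2$, and so

$$E(Y\mid Y>t)-E(Y\mid Y\le t)\ge\max(|t|,\tfrac12).$$

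Also $\phi(a)-\phi(a')\ge2^{-\gamma}(a-a')^{1+\gamma}$ for $a>a'$. By Jensen's inequality,

$$\frac{\rho(t)}{v(t)}=E\{\phi(Y)\mid Y>t\}-E\{\phi(Y)\mid Y\le t\}\ge2^{-\gamma}\max(|t|,\tfrac12)^{1+\gamma}.$$

Therefore $E\|\delta_Y-G\|_-^2=\int_{y_1}^{y_N}v/\rho\le C$. □

The threshold functions require $Q$ to have second marginal exactly $G$. The key lemma shows that an error $\varepsilon$ in this marginal costs only $C\varepsilon$. Its use of a dual Sobolev norm to bound the cost of a flow follows the idea of Peyre [15].

**Lemma 5.3.** *Let $P\in\mathcal P_G$ and $\varepsilon>0$. Let $Q$ be any law with $D(Q\|P)\le b$ and $\|Q-P\|_-\le\varepsilon$. Then*

$$|u(Q)-u(P)|\le\omega_G(b)+C\varepsilon,\qquad |u(Q)|-|u(P)|\le\nu_G(b)+C\varepsilon.$$

*If $P$ is a product law, then $|u(Q)|\le\tau_G(b)+C\varepsilon$.*

**Proof.** Let $G'$ be the second marginal of $Q$. If $P=P_X\otimes G$, then $D(Q\|P_X\otimes G')\le b$, so $|u(Q)|\le\tau_{G'}(b)$. Moreover,

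$$W_1(G,G')=\sum_i|F_i(G'-G)|(y_{i+1}-y_i)\le\varepsilon\,\mathcal E(\iota)^{1/2}.$$

The last assertion now follows from Lemma 5.1(b).

For the first two assertions we may assume $b\ge\varepsilon^2$, by Lemma 5.1(a). We may also assume $G'\ge\eta G$ for some $\eta>0$: replace $Q$ by $(1-\eta)Q+\eta P$ and let $\eta\to0$ at the end. Put $t=\varepsilon/\sqrt b$.

*Step 1: equalizing the marginals.* Starting from $P$, keep $x$ fixed and run the chain on $y$ for time $t$. Call the resulting law $P'$. It belongs to $\mathcal P_G$.

Starting from $Q$, we run a modified chain whose marginal at time $r\in[0,t]$ is

$$\mu_r=(r/t)^2G+\{1-(r/t)^2\}G'T_r.$$

This path satisfies

$$\frac d{dr}F_i(\mu_r-G)=F_i(\mu_r\mathcal L)-J_i(r),\qquad J_i(r)=\frac{2r}{t^2}F_i\big((G'-G)T_r\big).$$

If $J_i(r)\ge0$, raise the rate from $y_i$ to $y_{i+1}$ by $J_i(r)/\mu_r(y_i)$. Otherwise, raise the reverse rate by $|J_i(r)|/\mu_r(y_{i+1})$. The new rates are bounded and continuous, because $\mu_r\ge\eta G$. The path $\mu_r$ solves their forward equation, so it is the marginal of the modified chain. The resulting law $Q'$ at time $t$ belongs to $\mathcal P_G$, since $\mu_t=G$. By contraction,

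$$\sum_i\frac{J_i(r)^2}{k_i}\le\frac{4r^2\varepsilon^2}{t^4}. \tag{5.2}$$

*Step 2: the entropy cost.* By Girsanov's formula for jump processes [3], raising a jump rate from $a$ to $a'$ costs relative entropy $a'\log(a'/a)-a'+a$ per unit of time spent in the departure state. This is at most $(a'-a)^2/(2a)$. Since $\mu_r\ge(r/t)^2G$, the chain rule, data processing and (5.2) give

$$D(Q'\|P')\le b+\int_0^t\sum_i\frac{J_i(r)^2}{2(r/t)^2k_i}\,dr\le b+\frac{2\varepsilon^2}t\le(\sqrt b+\varepsilon)^2. \tag{5.3}$$

*Step 3: the change in $u$.* We have $T_t\iota=\iota-tg$, where $g=t^{-1}\int_0^tT_r\phi\,dr$. By contraction and Lemma 5.2, $Gg^2\le C$ and $\mathcal E(g)\le C$.

Let $(V_r)$ be the modified chain. Dynkin's formula for $T_{t-r}\iota(V_r)$, the Cauchy–Schwarz inequality and (5.2) give

$$E\big|E(V_t\mid V_0)-T_t\iota(V_0)\big|\le\int_0^t\sum_i|J_i(r)|\,\big|T_{t-r}\iota(y_{i+1})-T_{t-r}\iota(y_i)\big|\,dr\le\varepsilon\,\mathcal E(\iota)^{1/2}.$$

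The first marginals have not changed. Hence, by (2.1),

$$u(P')=u(P)-tP(g\xi_P),\qquad |u(Q')-u(Q)+tQ(g\xi_Q)|\le C\varepsilon. \tag{5.4}$$

We claim that the two shifts nearly agree:

$$|Q(g\xi_Q)-P(g\xi_P)|\le C\sqrt b. \tag{5.5}$$

Pinsker's inequality gives $|P\{g(\xi_Q-\xi_P)\}|\le C\sqrt b$. Write $g=g_1+g_2$, where $g_1$ is $g$ clipped at $\pm b^{-1/2}$. Apply the entropy inequality to $\pm\sqrt b\,g_1\xi_Q$, using $e^v\le1+v+v^2$ for $|v|\le1$. This gives

$$|(Q-P)(g_1\xi_Q)|\le\sqrt b\,(1+Gg^2).$$

Next, $P|g_2|\le\sqrt b\,Gg^2$. Since $|g_2|$ is a 1-Lipschitz function of $g$, we have $\mathcal E(|g_2|)\le\mathcal E(g)$. Thus $Q|g_2|\le P|g_2|+C\varepsilon\le C\sqrt b$, and (5.5) follows.

*Step 4: conclusion.* Put $a=tP(g\xi_P)$, so that $|a|\le Ct$. By (5.4), (5.5) and $t\sqrt b=\varepsilon$,

$$u(P)=u(P')+a,\qquad |u(Q)-u(Q')-a|\le C\varepsilon.$$

The first assertion follows from (5.3) and Lemma 5.1(a). For the second, Lemma 5.1(c) gives

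$$|u(Q)|-|u(P)|\le(1+Ct)\,\nu_G\big((\sqrt b+\varepsilon)^2\big)+C\varepsilon.$$

By Lemma 2.1 the value of $\nu_G$ here is at most $C\sqrt b$. By Lemma 5.1(a), the right side is therefore at most $\nu_G(b)+C\varepsilon$. □

We also need an auxiliary finite-sample form of Sanov's bound. Its proof applies Csiszár's conditioning argument [7] to blocks of doubling length. Bounds with an error of Rademacher type were obtained on the discrete cube by Augeri [1]. For a sample $\mathbf z=(z_1,\dots,z_n)$, let $P_{\mathbf z}$ be its empirical law.

**Lemma 5.4.** *Let $P$ be a law on a finite set, and let $\|\cdot\|$ be a seminorm on signed measures of total mass zero. Let $S$ be a permutation invariant set of samples with $P^n(S)>0$. Suppose that for all $\mathbf z\in S$ and $1\le k\le n$,*

$$\|P_{\mathbf z}-P\|\le\kappa,\qquad E\|P^*_k-P_{\mathbf z}\|\le\kappa/\sqrt k,$$

*where $P_k^*$ is the empirical law of $k$ entries drawn from $\mathbf z$ without replacement. Then there are $\mathbf z\in S$ and a law $Q$ such that*

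$$nD(Q\|P)\le\log\{2/P^n(S)\},\qquad \|Q-P_{\mathbf z}\|\le C_0\kappa/\sqrt n,$$

*where $C_0$ is an absolute constant.*

**Proof.** Choose $L$ with $2^{L+1}\le n+1<2^{L+2}$. Split the indices into consecutive blocks of sizes $n_l=2^l$ for $0\le l<L$ and $n_L=n+1-2^L$. Then $2^l\le n_l<3\cdot2^l$ for every $l$. Let $\widehat P_l$ be the empirical law of block $l$, and put

$$\varepsilon_l=13\kappa\,2^{-l/2}2^{(L-l)/4},\qquad W=\{\|\widehat P_l-P_{\mathbf z}\|\le\varepsilon_l\text{ for all }l\}.$$

By Markov's inequality, a random permutation of any $\mathbf z\in S$ falls outside $W$ with probability at most $\sum_l2^{-(L-l)/4}/13<1/2$. So $\mathbb Q=P^n(\cdot\mid S\cap W)$ satisfies $D(\mathbb Q\|P^n)\le\log\{2/P^n(S)\}$.

Let $Q_0=P$. For $l\ge1$, let $Q_l$ be the conditional expectation of $\widehat P_l$ under $\mathbb Q$, given the earlier blocks. Put $Q=\sum_ln_lQ_l/n$. The chain rule, superadditivity relative to a product law, and convexity give

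$$D(\mathbb Q\|P^n)\ge\sum_ln_lE_{\mathbb Q}D(Q_l\|P)\ge nE_{\mathbb Q}D(Q\|P).$$

Thus some sample of positive $\mathbb Q$-probability satisfies the entropy bound.

Under $\mathbb Q$ we have $\|\widehat P_l-\widehat P_{l-1}\|\le\varepsilon_l+\varepsilon_{l-1}$. By convexity, the same bound holds for $\|Q_l-\widehat P_{l-1}\|$. Hence $\|Q_l-P_{\mathbf z}\|\le\varepsilon_l+2\varepsilon_{l-1}\le5\varepsilon_l$ for $l\ge1$. Every sample of positive $\mathbb Q$-probability therefore satisfies

$$\|Q-P_{\mathbf z}\|\le\frac{n_0\kappa}n+\frac5n\sum_ln_l\varepsilon_l\le\frac{C_0\kappa}{\sqrt n}.\qquad\square$$

**Lemma 5.5.** *Let $Z'=\max_j(|\widetilde u_j|-|u_j|)$. For every design, $Z$, $Z'$ and each $\widetilde u_j$ have variance at most $2\sigma^2/n$, and*

$$EZ\le\omega_G(b_n)+C/\sqrt n,\qquad EZ'\le\nu_G(b_n)+C/\sqrt n.$$

*If each predictor is independent of $Y$, then $Z=Z'$ and $EZ\le\tau_G(b_n)+C/\sqrt n$.*

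**Proof.** Replace observation $i$ by an independent copy with response $Y_i'$. Every $\widetilde u_j$, and hence also $Z$ and $Z'$, changes by at most

$$\frac1{2n}\Big(|Y_i|+|Y_i'|+\frac2{n-1}\sum_{k\ne i}|Y_k|\Big). \tag{5.6}$$

This has $L^2$ norm at most $2\sigma/n$. The Efron–Stein inequality gives the variance bounds.

For the expectations we may assume that all variables have finite support. Indeed, clip and round each $X_j$ on increasingly fine and wide grids. Replace $Y$ by its conditional expectations on finite partitions increasing to $\sigma(Y)$, rescaled to have absolute mean one. Then C1 eventually holds with $2M$ in place of $M$, and independence of $X_j$ and $Y$ is preserved. For fixed $n$ and $p$, the statistics converge in $L^1$. The threshold functions converge by Lemma 5.1(b).

We use the seminorm

$$\|\mu\|=\sup_a|\mu I(x\le a)|+\sup_a|\mu\{yI(x\le a)\}|+\|\mu\|_-.$$

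By Lemma 5.2 and Markov's inequality, we can choose $C$ so that the event

$$\Omega=\Big\{\frac1n\sum_i\big(Y_i^2+\|\delta_{Y_i}-G\|_-^2\big)+n\|\widehat G-G\|_-^2\le C\Big\}$$

has probability at least $3/4$. This event depends only on the responses, so it is the same for all $j$.

We check that samples in $\Omega$ satisfy the hypotheses of Lemma 5.4 with $P=P_j$ and $\kappa=C$. The first hypothesis is immediate. For the second, we use Hoeffding's comparison: the expectation of a convex function of a sum of sampled vectors does not decrease when sampling without replacement is replaced by sampling with replacement ([12]; [19, Proposition A.1.9]). With replacement, symmetrization and Doob's inequality in the order of the $x$ values bound the expectations of the two suprema by $4/\sqrt k$ and $4(P_{\mathbf z}y^2/k)^{1/2}$. The third term is a Hilbert norm, and its second moment is at most $(nk)^{-1}\sum_i\|\delta_{Y_i}-G\|_-^2$.

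Let $S_j$ be the set of samples $\mathbf z$ of $(X_j,Y)$ in $\Omega$ for which no law $Q_j$ satisfies

$$nD(Q_j\|P_j)\le\log(8p),\qquad \|Q_j-P_{\mathbf z}\|\le C_0\kappa/\sqrt n. \tag{5.7}$$

This set is permutation invariant, so Lemma 5.4 forces $P_j^n(S_j)<1/(4p)$. With probability at least $1/2$, therefore, $\Omega$ occurs and (5.7) has a solution for every $j$.

On this event $\|Q_j-P_j\|_-\le C/\sqrt n$. Since $\mathcal E(w)\le\mathcal E(\iota)$, it follows that $Q_jw\le C$. Writing $\mathrm{sgn}(x-x')=1-I(x\le x')-I(x<x')$, we obtain

$$|u(Q_j)-u(P_{\mathbf z})|\le\|Q_j-P_{\mathbf z}\|\,(Q_jw+P_{\mathbf z}w)\le C/\sqrt n.$$

Also $u(P_{\mathbf z})=(1-1/n)\widetilde u_j$ and $|\widetilde u_j|\le C$. Hence $|\widetilde u_j-u(Q_j)|\le C/\sqrt n$.

Apply Lemma 5.3 with $b=\log(8p)/n$ and $\varepsilon=C/\sqrt n$, and then Lemma 5.1(a). Each claimed bound then holds for the random variable itself with probability at least $1/2$. The variance bounds and Chebyshev's inequality transfer it to the expectation. □

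For the lower bounds, put $\beta=(\sqrt{\log p}-5)_+^2/(n+1)$. Apply Lemma 5.1(a) between $\beta$ and $(n+1)\beta/n$, and again between $(n+1)\beta/n$ and $b_n$. For each of the three threshold functions this gives

$$f_G(\beta)\ge f_G(b_n)-C/\sqrt n. \tag{5.8}$$

If $\beta>0$, choose a $\beta$-pair $(P,Q)$ that attains the supremum defining $f_G(\beta)$ to within $\min(n^{-1/2},\sqrt\beta/8)$. If $\beta=0$, let $P=Q$ be the law under which $X$ is an independent fair sign. We call this the *chosen pair*, and write $\Lambda=dQ^n/dP^n$.

**Lemma 5.6.** *The chosen pair has the following properties.*

*(a) $Q^n(\Lambda\le p)\ge1/26$.*

*(b) There is $c_1=c_1(q,M)\in(0,1/2]$ such that, if $\beta\le c_1$ and $0\le\lambda\le c_1$, some $Q^*\in\mathcal P_G$ equivalent to $Q$ satisfies*

$$|u(Q^*)|\ge|u(Q)|+c_1\lambda,\qquad Q(dQ/dQ^*)\le1+2\lambda^2.$$

**Proof.** (a) The case $\beta=0$ is trivial, so let $\beta>0$. Write $\ell=\log(dQ/dP)=\min(\ell,1)+(\ell-1)_+$. We have $Q(\ell-1+e^{-\ell})\le\beta$. The integrand dominates both $(\ell-1)_+$ and $\min(\ell,1)^2/3$.

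By Feige's inequality [10, Theorem 1], a sum of independent nonnegative variables with means at most one is less than its mean plus one with probability at least $1/13$. Apply this to the $n$ values of $(\ell-1)_+/\beta$. By Chebyshev's inequality, the sum of the $n$ values of $\min(\ell,1)$ exceeds its mean by more than $9\sqrt{n\beta}$ with probability at most $1/27$. So with probability at least $1/13-1/27>1/26$,

$$\log\Lambda\le(n+1)\beta+9\sqrt{n\beta}\le\log p.$$

(b) Let $\psi(z)$ be $2\int h(z,z')Q(dz')$ minus its conditional mean given $y$ under $Q$. Then $|\psi|\le w$. We first show that $Q(\psi^2/w)\ge c$ for small $\beta$.

If $\beta=0$, then $\psi=xy/4$, and Jensen's inequality gives $Q(\psi^2/w)\ge1/32$.

If $0<\beta\le1$, Lemma 2.1 gives $|u(Q)-u(P)|\ge\sqrt\beta/8$. Moreover,

$$u(P)-u(Q)=(P-Q)\psi+B(P-Q,P-Q),$$

and the last term is $O(\beta)$ by (5.1). For small $\beta$, the Cauchy–Schwarz inequality and the Hellinger bound give

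$$\beta/256\le\{(P-Q)\psi\}^2\le2\beta\,(P\psi^2+Q\psi^2).$$

For $K>1$ we have $\psi^2\le K\psi^2/w+w^2I(w>K)$. Using (5.1) again,

$$1/512\le2KQ(\psi^2/w)+CK\sqrt\beta+CK^{2-q}.$$

Taking $K$ large and then $\beta$ small proves the claim.

Now put $dQ^*/dQ=1\pm\lambda\psi/w$, using the sign of $u(Q)$, or either sign if $u(Q)=0$. The second marginal is still $G$, and

$$|u(Q^*)|\ge|u(Q)|+\lambda Q(\psi^2/w)-\lambda^2.$$

This gives the first bound when $c_1$ is small. The second follows from $(1+v)^{-1}\le1-v+2v^2$ for $|v|\le1/2$. □

The predictors in the constructions below can be made continuous. Replace $x$ by $F(x-)+U\{F(x)-F(x-)\}$, where $F$ is the distribution function of $X$ under $P$ and $U$ is an independent uniform variable. This changes neither the values of $u$ nor the laws of the likelihood ratios.

Let $\mathbf Y=(Y_1,\dots,Y_n)$. We write $P_{\mathbf Y}$ for the conditional law of the column of $x$ values given $\mathbf Y$ under $P^n$, and similarly for $Q$ and $Q^*$. Since the second marginals agree, $\Lambda=dQ_{\mathbf Y}/dP_{\mathbf Y}$.

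**Proof of Theorem 2.2.** The upper bounds and (2.3) follow from Lemma 5.5 and Chebyshev's inequality.

For the lower bounds, take the chosen pair for $f_G=\omega_G$ or $\tau_G$. Given $\mathbf Y$, let the $p$ columns be independent with law $P_{\mathbf Y}$. For a single column with statistic $\widetilde u$, put

$$H=\{\Lambda\le p,\ |\widetilde u-u(Q)|\le11\sigma/\sqrt n\},\qquad \alpha=Q_{\mathbf Y}(H).$$

Lemmas 5.5 and 5.6(a) give $E\alpha\ge1/26-2/121\ge1/52$. Also $P_{\mathbf Y}(H)\ge\alpha/p$. Some column therefore lies in $H$ with probability at least $E(1-e^{-\alpha})\ge1/104$. On that event, (5.8) gives $Z\ge f_G(b_n)-C/\sqrt n$. Since $\mathrm{var}(Z)\le2\sigma^2/n$, the same bound holds for $EZ$ with a larger $C$. □

**Proof of Theorem 2.3.** (i) Apply Lemma 5.5 to $\mathcal I$ and to $\mathcal A$ separately. Each of the inequalities

$$\max_{\mathcal I}|\widetilde u_j|<\max_{\mathcal I}|u_j|+f(b_n)+\frac{C+x}{2\sqrt n},\qquad
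\min_{\mathcal A}|\widetilde u_j|>\min_{\mathcal A}|u_j|-\omega_G\Big(\frac{\log s}n\Big)-\frac{C+x}{2\sqrt n}$$

fails with probability at most $8\sigma^2/x^2$. When both hold, the ranking is correct.

(ii) and (iii). Take the chosen pair for $f$. By (5.8), there is $C_1=C_1(q,M)$ with $|u(Q)|-|u(P)|\ge f(b_n)-C_1/\sqrt n$. For (ii), put $\lambda=0$ and $Q^*=Q$. For (iii), take $Q^*$ from Lemma 5.6(b) with

$$\lambda=n^{-1/2}\big\{\tfrac12\sqrt{\log s}+(x+C_1)/c_1\big\}.$$

Since $\log(2s)/n\le b_n\le c$ and $x\le c\sqrt n$, both $\beta$ and $\lambda$ are at most $c_1$ when $c$ is small. In either part, $|u(Q^*)|-|u(P)|\ge\delta$.

Draw $\mathcal A$ uniformly among the sets of size $s$, independently of $\mathbf Y$. Given $\mathcal A$ and $\mathbf Y$, draw the columns independently, the active ones from $Q^*_{\mathbf Y}$ and the inactive ones from $P_{\mathbf Y}$. Every resulting design belongs to $\mathcal D(\delta)$. Put

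$$T=52e^{2n\lambda^2},\qquad H=\{\Lambda\le p,\ dQ^n/d(Q^*)^n\le T\},\qquad \alpha=Q_{\mathbf Y}(H).$$

Lemma 5.6 and Markov's inequality give $E\alpha\ge1/52$. When $\alpha>0$, the law $R=Q_{\mathbf Y}(\cdot\mid H)$ satisfies

$$P_{\mathbf Y}\ge(\alpha/p)R,\qquad Q^*_{\mathbf Y}\ge(\alpha/T)R.$$

The columns can thus be generated as follows. Independently mark each inactive column with probability $\alpha/p$, and each active column with probability $\alpha/T$. Draw the marked columns from $R$, and the others from the corresponding residual laws.

Reveal the marks to the estimator. The posterior probability of a candidate set is unchanged when a marked index inside it is exchanged with a marked index outside it. So among the candidates having marked indices both inside and outside, none carries more than half of their total posterior mass. The error probability of any estimator is therefore at least half the probability that an active column and an inactive column are both marked. As $p-s\ge p/2$,

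$$R_*(\delta)\ge\frac12E\big[(1-e^{-\alpha/2})(1-e^{-s\alpha/T})\big]\ge\frac{\min(1,s/T)}{16\cdot52^2}.$$

In (ii), $T=52$. In (iii), $2n\lambda^2\le\log s+4(x+C_1)^2/c_1^2$, so $s/T\ge ce^{-Cx^2}$. Both claims follow. □

**Proof of Theorem 2.4.** Since $s$ is bounded, $\omega_G(\log s/n)=O(n^{-1/2})$. If $\sqrt n\{\delta_n-f(b_n)\}\to\infty$, Theorem 2.3(i) gives $R_*(\delta_n)\le R_{\rm GCS}(\delta_n)\to0$. Otherwise, this quantity is at most some $x\ge0$ along a subsequence. Since $b_n\to0$, Theorem 2.3(iii) keeps both risks bounded away from zero along that subsequence. □

**Proof of Corollary 2.5.** Let $Y^K$ be $Y$ clipped at $\pm K$, with $K$ large enough that $Y^K$ is non-degenerate. Let $Z^K$ be the corresponding uniform error, and put $e_K=E|Y-Y^K|$. Then

$$|Z-Z^K|\le\frac1{2n}\sum_i|Y_i-Y_i^K|+\frac{e_K}2. \tag{5.9}$$

Every design for $Y^K$ extends to a design for $Y$. Apply Theorem 2.2 to $Y^K$ after normalization, and use Lemma 5.1(b). This gives

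$$|\sup EZ-\omega_G(b_n)|\le C_{G,K}/\sqrt n+2e_K.$$

Lemmas 2.1 and 5.1(b) also give $\frac m4\sqrt{\min(b,1)}\le\omega_G(b)\le K\sqrt{b/2}+e_K$. Since $e_K\to0$, the equivalence follows. A ranking error requires $Z\ge\delta/2$, so $R_{\rm GCS}(\delta)\to0$.

For the last claim, fix $K$ with $e_K<\eta/4$. For large $n$ we have $EZ^K<\eta/4$ for all designs. By (5.6) and the bounded differences inequality, $\mathbb P(Z^K>\eta/2)$ is exponentially small. By Chernoff's bound, so is the probability that the right side of (5.9) exceeds $\eta/2$. □

**Proof of Corollary 3.1.** By Lemma 5.1(b) and C1,

$$E|\tau_{\widehat G}(b_n)-\tau_G(b_n)|\le EW_1(\widehat G,G)\le\frac1{\sqrt n}\int\sqrt{\mathbb P(Y\le t)\mathbb P(Y>t)}\,dt\le\frac C{\sqrt n}.$$

By Lemma 5.5,

$$\max_{\mathcal I}|\widetilde u_j|\le\tau_G(b_n)+O_{\mathbb P}(n^{-1/2}),\qquad \min_{\mathcal A}|\widetilde u_j|\ge\tau_G(b_n)+\frac{2x_n}{\sqrt n}-O_{\mathbb P}(n^{-1/2}),$$

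uniformly over the designs. The cutoff separates the two groups with probability tending to one. □

## References

[1] Augeri, F. A transportation approach to the mean-field approximation. arXiv:1903.08021 (2019)

[2] Boucheron, S., Lugosi, G., Massart, P. Concentration Inequalities. Oxford University Press, Oxford, 2013

[3] Brémaud, P. Point Processes and Queues: Martingale Dynamics. Springer, New York, 1981

[4] Butucea, C., Ndaoud, M., Stepanova, N.A., Tsybakov, A.B. Variable selection with Hamming loss. *Ann. Statist.*, 46: 1837–1875 (2018)

[5] Chen, X. Gaussian and bootstrap approximations for high-dimensional U-statistics and their applications. *Ann. Statist.*, 46: 642–678 (2018)

[6] Cheng, C., Li, R., Ke, Y. Model-free and distributionally robust feature screening with false discovery control for high-dimensional heterogeneous data. arXiv:2609.23635 (2026)

[7] Csiszár, I. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 12: 768–793 (1984)

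[8] Fan, J., Lv, J. Sure independence screening for ultrahigh dimensional feature space. *J. Roy. Statist. Soc. B*, 70: 849–911 (2008)

[9] Fedotov, A.A., Harremoës, P., Topsøe, F. Refinements of Pinsker's inequality. *IEEE Trans. Inform. Theory*, 49: 1491–1498 (2003)

[10] Feige, U. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.*, 35: 964–984 (2006)

[11] Gao, Z., Stoev, S. Fundamental limits of exact support recovery in high dimensions. *Bernoulli*, 26: 2605–2638 (2020)

[12] Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58: 13–30 (1963)

[13] Li, G., Peng, H., Zhang, J., Zhu, L. Robust rank correlation based screening. *Ann. Statist.*, 40: 1846–1877 (2012)

[14] Liu, J. Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061 (2026)

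[15] Peyre, R. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.*, 24: 1489–1501 (2018)

[16] Sang, Y., Dang, X. Grouped feature screening for ultrahigh-dimensional classification via Gini distance correlation. arXiv:2304.08605 (2023)

[17] Scarlett, J., Martinez, A., Guillén i Fàbregas, A. Mismatched decoding: error exponents, second-order rates and saddlepoint approximations. *IEEE Trans. Inform. Theory*, 60: 2647–2666 (2014)

[18] Stein, C. Approximate Computation of Expectations. Institute of Mathematical Statistics, Hayward, 1986

[19] van der Vaart, A.W., Wellner, J.A. Weak Convergence and Empirical Processes. Springer, New York, 1996

[20] Wu, W., Yang, B., Zhou, W.-X., Guo, X. Cramér-type moderate deviations for high-dimensional U-statistics. arXiv:2612.09435 (2026)

[21] Zhang, J., Liu, X., Zhang, R., Wang, H. Gini correlation for feature screening. *Acta Math. Appl. Sin. Engl. Ser.*, 37: 590–601 (2021)

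[22] Zhu, L.-P., Li, L., Li, R., Zhu, L.-X. Model-free feature screening for ultrahigh-dimensional data. *J. Amer. Statist. Assoc.*, 106: 1464–1475 (2011)
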